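# On the Limits of Over-parameterization for Out-of-Distribution Generalization: Width Buys Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao, Lin, Zou and Zhang (2024) argue that widening or ensembling a ReLU random feature model lowers its out-of-distribution (OOD) risk under independent additive shifts of bounded covariance. They assume that the model already approximates the target uniformly. We drop this assumption for single-index targets and determine exactly what width can achieve, over all choices of output weights.

Let $T$ be the input variance outside the signal direction. At width $m=e^{\kappa\sqrt T}$, the attainable in-distribution (ID) and OOD risks are asymptotically those of one-dimensional functions of bandwidth $2\kappa/\pi$. Below this scale the optimal OOD risk is constant. Moreover, beating degree-$k$ polynomials in distribution forces OOD risk at least of order $(T/\log^2m)^k$, so the OOD risk of the ID-optimal model grows with its width. Above this scale, the optimal OOD risk for one ReLU neuron is asymptotic to $(\pi b_*/4)^2\tau T/\log^2m$, where $\tau$ is the shift strength and $b_*$ is Bernstein's constant. For isotropic inputs no fixed feature map improves this constant, and none of dimension $e^{o(\sqrt T)}$ beats an affine predictor.

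## 1 Introduction

Models are often deployed on a distribution other than the one they were trained on. Two common defenses are to enlarge the model and to average several models. Hao et al. (2024) proposed a framework for studying both. The test input is $x+\delta$, where $\delta$ is independent of $x$ and its law ranges over a set $\Xi$ defined by a covariance bound. For a regression function $g$, the excess risk of a predictor $f$ is

$$\mathcal L_{\rm ood}(f)=\sup_{\Xi}\ \mathbb E\,[f(x+\delta)-g(x+\delta)]^2. \tag{1}$$

For the minimum-norm interpolant with $m$ random ReLU features in dimension $p$, they state an upper bound of order

$$\tau\,\mathbb E\|\nabla g\|^2+\sigma^2\tau\,(1+p/m),$$

where $\sigma^2$ is the label noise variance. Width and ensembling reduce the term $p/m$.

This leaves two questions. First, can more width, more data or better output weights also remove the term $\tau\,\mathbb E\|\nabla g\|^2$? Second, their analysis assumes that the ID-optimal predictor $f^*$ in the model satisfies $\sup_x|f^*(x)-g(x)|=o(1)$, so that $f^*$ stays accurate after the shift. What happens without this assumption?

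We answer both questions for targets $g(x)=\psi(\beta^\top x)$. Two constraints govern the answer. The shift can move the signal coordinate to $t$ with probability about $t^{-2}$, so a predictor with bounded OOD risk must grow at most linearly in $t$. Also, $m$ features chosen without knowledge of $\beta$ produce an average response that is essentially analytic, and of size at most $\sqrt m$, on a complex disc of radius $\sqrt T$. Together these force the response to be band-limited.

Our contributions are the following.

- **An exact limit.** When $\log m/\sqrt T\to\kappa$, we determine the whole ID–OOD trade-off of the random feature model (Theorem 1). For a ReLU target, the optimal OOD risk tends to $\frac{1+\tau}4-\frac1{2\pi(1+\tau)}$ throughout $p^3\le m\le e^{o(\sqrt T)}$.
- **Width can hurt.** Below the critical scale, each polynomial degree learned in distribution multiplies the OOD risk by about $T$ (Theorem 2). At suitable polynomial widths, $\mathcal L_{\rm ood}(f^*)$ is at least $m/T$ up to logarithms (Corollary 3).
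- **The eventual rate.** Beyond the critical scale, the optimal risk for a ReLU target decays as $T/\log^2m$, with an explicit constant (Theorem 4). For isotropic inputs, no other fixed features escape the plateau or improve this constant (Theorem 5).

These results differ from existing theory in two ways.

- In distribution, a width polynomial in $T$ reaches any fixed accuracy on a ReLU neuron. An arbitrarily weak shift makes the required width exponential in $\sqrt T$.
- The conflict between ID and OOD accuracy needs no label noise, no spurious correlation and no shortage of data.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 explains the method, and Section 6 concludes. The appendices contain complete proofs.

## 2 Related work

### 2.1 Learning Theory

**Approximation by fixed features.** Ghorbani et al. (2021) showed that random feature models of width between $p^k$ and $p^{k+1}$ behave in $L^2$ like polynomials of degree $k$. For spiked inputs, an effective dimension replaces $p$ (Ghorbani et al., 2020). Theorem 1 is the counterpart for the risk (1), with bandwidth in place of degree. Yehudai and Shamir (2019) and Wu and Long (2022) prove exponential $L^2$ lower bounds for single neurons. In our normalization, these need weights that grow with $p$ or errors that vanish with $p$. Here both are constant.

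**Worst-case distributions.** The closest method is that of Daniely, Linial and Shalev-Shwartz (2014), who prove lower bounds for learning large-margin halfspaces by linear methods. They symmetrize over the sphere, expand in Legendre polynomials, and use a rare mixture component to control the predictor far from the bulk of the data. We use all three ideas. Other distribution-free separations appear in Klivans and Sherstov (2010) and Barzilai (2026). Bun and Steinke (2015) show that heavy tails obstruct polynomial approximation.

On the positive side, Goel et al. (2017) approximate a ReLU uniformly to error $\varepsilon$ with kernel norm $2^{O(1/\varepsilon)}$. We obtain matching constants by using one conformal map in both the lower and the upper bound. Transplanting band-limited functions by this map is classical in sinc approximation (Stenger, 1993). Our sampling step follows Rahimi and Recht (2008).

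**Model ensemble.** Dern et al. (2024) and Ruben et al. (2024) compare random feature ensembles with single wide models. Our lower bounds apply to both through the total number of features.

### 2.2 Generalization Under Non-IID Distributions

Tripuraneni et al. (2021) prove that over-parameterization helps random feature regression under covariate shift when width, dimension and sample size are proportional. Mallinar et al. (2024) and Tang et al. (2024) study benign overfitting of linear models under shift. These works concern regimes in which only a linear function is learned. Sanyal et al. (2024) obtain a conflict between ID and OOD accuracy from label noise and nuisance features. The conflict in Theorem 2 is a property of the function class itself.

## 3 Preliminary and Settings

**Notation.** Limits are taken as $p\to\infty$. We write $G$ for a standard normal variable, $\phi(u)=\max\{u,0\}$, and $\nu$ for the uniform probability measure on the unit sphere $S\subset\mathbb R^p$. Given $\beta\in S$, the vector $z_\perp$ is the part of $z$ orthogonal to $\beta$, and $\omega$ is an independent uniform unit vector in $\beta^\perp$. For $|s|<1$, put

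$$z_s=s\beta+\sqrt{1-s^2}\,\omega .$$

### 3.1 Data Settings

For $\beta\in S$ and $\lambda=\lambda_p\in(0,1]$, let

$$x\sim\mathcal N(0,\Sigma),\qquad \Sigma=\beta\beta^\top+\lambda(I-\beta\beta^\top),\qquad T=\lambda(p-1),\qquad g(x)=\psi(\beta^\top x).$$

**Assumption 1 (Link).** The function $\psi$ is fixed and Lipschitz, its odd part is linear, and $\psi_\infty(u)=\lim_{\rho\to\infty}\psi(\rho u)/\rho$ exists.

This covers ReLU, GELU, and the softplus link simulated by Hao et al. Every sum of bias-free ReLU features also has a linear odd part.

### 3.2 Distributional Shift

Fix $\tau>0$. The set $\Xi$ consists of all laws of a vector $\delta$, independent of $x$, with

$$\mathbb E\delta=0,\qquad \mathbb E\delta\delta^\top\preceq\tau\Sigma .$$

### 3.3 Model and Performance Measurement

The OOD risk is (1), and $\mathcal L_{\rm id}(f)=\mathbb E[f(x)-g(x)]^2$. The random feature model is

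$$V_W=\operatorname{span}\{\phi(w_j^\top\cdot):1\le j\le m\},\qquad w_j\ \text{i.i.d. }\mathcal N(0,I).$$

The scale of the weights does not affect this span.

A *feature space* is any linear space $V$ of continuous functions on $\mathbb R^p$ that has dimension at most $m$ and does not depend on $\beta$. It is *homogeneous* if $f(cz)=cf(z)$ for all $f\in V$ and $c>0$. Examples are the features of bias-free ReLU networks of any depth.

A statement holds *for typical $\beta$* if it fails on a set of $\nu$-measure $o(1)$. By rotation invariance, such a statement about all homogeneous feature spaces holds for $V_W$ and any fixed $\beta$, with probability tending to one.

### 3.4 Model Ensemble

Any weighted average of $K$ independently drawn models of width $m_0$ belongs to $V_W$ with $m=Km_0$. Thus $m$ always denotes total width. Our lower bounds hold however the output weights are trained.

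## 4 Main Results

We assume the following throughout, together with Assumption 1.

**Assumption 2 (High dimension).** $\log p=o(\sqrt T)$.

**Example 1.** For isotropic inputs, $\lambda=1$ and $T=p-1$.

**Example 2.** Take $\beta=e_1$, $p=n^5$ and $\lambda=n^{-21/5}$, so that $T\sim n^{4/5}$. This is the flat-tail case of Example 1 of Hao et al., where $n$ is the sample size. For the diagonal shift covariances that they consider, their constraint is exactly $\mathbb E\delta\delta^\top\preceq\tau\Sigma$. Our lower bounds use only such shifts. They allow $\log m\ll n$, which includes our critical scale $\log m\asymp n^{2/5}$.

Let $\mathcal E_a$ be the set of entire functions $H$, real on $\mathbb R$, such that

$$|H(\zeta)|\le C_H(1+|\zeta|)e^{a|\operatorname{Im}\zeta|}$$

for some constant $C_H$. These are the functions of bandwidth $a$ and at most linear growth. By Liouville's theorem, $\mathcal E_0$ consists of the affine functions. Define

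$$\ell_H(t,r)=\mathbb E\Big[rH\Big(\frac{G+t}r\Big)-\psi(G+t)\Big]^2,\qquad \mathcal I(H)=\ell_H(0,1),\qquad \mathcal O(H)=\sup\mathbb E\,\ell_H(t,r).$$

The supremum is over random pairs $(t,r)$ with

$$r\ge1,\qquad \mathbb Et=0,\qquad \mathbb Et^2\le\tau,\qquad \mathbb Er^2\le1+\tau. \tag{2}$$

Here $t$ represents the shift of the signal coordinate, and $r$ the inflation of the input norm.

**Theorem 1.** Let $m\ge p^3$ and $\log m/\sqrt T\to\kappa\in[0,\infty)$. For every $\mu\ge0$,

$$\inf_{f\in V_W}\{\mathcal L_{\rm ood}(f)+\mu\mathcal L_{\rm id}(f)\}\ \longrightarrow\ \mathcal R(\kappa,\mu):=\inf_{H\in\mathcal E_{2\kappa/\pi}}\{\mathcal O(H)+\mu\mathcal I(H)\}$$

in probability. For every homogeneous feature space and every $\varepsilon>0$, the corresponding infimum is at least $\mathcal R(\kappa,\mu)-\varepsilon$ for typical $\beta$.

Both risks are convex, so these weighted sums determine the trade-off between them.

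**Remark 1.** For $\psi=\phi$, Appendix A.3 gives

$$\mathcal R(0,0)=\frac{1+\tau}4-\frac1{2\pi(1+\tau)}>\frac\tau2\,\mathbb E\|\nabla g\|^2 .$$

So no total width $e^{o(\sqrt T)}$ removes the gradient term, even with infinite data.

On this plateau, width continues to improve the best ID risk. The next theorem gives the cost of that improvement. Let $e_k=\min_{\deg Q\le k}\mathbb E[Q(G)-\psi(G)]^2$.

**Theorem 2.** Fix $k\ge1$ and $\varepsilon>0$. There is $c=c(\psi,\tau,k,\varepsilon)>0$ with the following property. Let $m\to\infty$ with $\log m=o(\sqrt T)$, and let $V$ be a homogeneous feature space. For typical $\beta$, every $f\in V$ satisfies

$$\mathcal L_{\rm id}(f)\le e_k-\varepsilon\quad\Longrightarrow\quad \mathcal L_{\rm ood}(f)\ge c\Big(\frac T{\log^2m}\Big)^k .$$

**Corollary 3.** Let $\psi=\phi$, let $k$ be odd, and let $m=\lceil T^{k+1}\log T\rceil$. With probability tending to one, the minimizer $f^*$ of $\mathcal L_{\rm id}$ over $V_W$ satisfies

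$$\mathcal L_{\rm id}(f^*)\le e_{k+1}+o(1),\qquad \mathcal L_{\rm ood}(f^*)\ge c(\tau,k)\,\frac m{T\log^{2k+1}T}.$$

Moreover, for $m=p^{k+2}$ some $f\in V_W$ has $\mathcal L_{\rm id}(f)\le e_{k+1}+o_P(1)$ and $\mathcal L_{\rm ood}(f)=O_P(T^k)$. Hence the power of $T$ in Theorem 2 cannot be raised.

The predictor $f^*$ is the one against which Hao et al. measure excess risk. Without their uniform approximation assumption, it can be polynomially worse out of distribution than the zero function.

We now pass beyond the critical scale. Bernstein's constant is

$$b_*=\inf_{H\in\mathcal E_1}\ \sup_{t\in\mathbb R}\big|H(t)-|t|\big|=0.28016\ldots$$

**Theorem 4.** Let $\psi=\phi$ and $\sqrt T\ll\log m\ll p$. Then

$$\inf_{f\in V_W}\mathcal L_{\rm ood}(f)=(1+o_P(1))\Big(\frac{\pi b_*}4\Big)^2\frac{\tau T}{\log^2m}.$$

For every homogeneous feature space and every $\varepsilon>0$, the infimum is at least $(1-\varepsilon)(\pi b_*/4)^2\tau T/\log^2m$ for typical $\beta$.

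In this regime, halving the risk requires raising the total width to the power $\sqrt2$.

For isotropic inputs, the plateau and the eventual rate do not depend on the architecture. The best predictor of the form $a+b\beta^\top x$ has OOD risk

$$\mathcal A=\inf_{a,b}\ \sup_{\mathbb Et=0,\ \mathbb Et^2\le\tau}\mathbb E[a+b(G+t)-\psi(G+t)]^2 ,$$

where $t$ is independent of $G$. This is positive unless $\psi$ is affine. For $\psi=\phi$ it equals $\frac{1+\tau}4-\frac1{2\pi}$.

**Theorem 5.** Let $\lambda=1$, and let $V$ be an arbitrary feature space.

1. If $\log m=o(\sqrt p)$ and $\varepsilon>0$, then $\inf_{f\in V}\mathcal L_{\rm ood}(f)\ge\mathcal A-\varepsilon$ for typical $\beta$.
2. The lower bound of Theorem 4 holds for $V$.

**Remark 2.** When $\lambda=1$, the training inputs are independent of $\beta$. Consider an estimator $\sum_{i\le n}y_if_i$, where the continuous functions $f_i$ depend only on these inputs and on independent randomness. It lies in a feature space of dimension $n$. Theorem 5 with $m=n$ therefore covers infinite width and infinite ensembles, with any fixed ridge penalty. In contrast, one trained neuron $\psi(\hat\beta^\top x)$ has OOD risk at most $(1+\tau)\operatorname{Lip}(\psi)^2\|\hat\beta-\beta\|^2$.

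## 5 Overview of Proof Technique

### 5.1 Technical Lemmas

Three lemmas, proved in Appendix E, carry the argument. The first turns a bound on the OOD risk into a growth bound.

**Lemma 1.** Suppose $\mathcal L_{\rm ood}(f)\le\Lambda$. For all $\rho>0$ and $|s|<1$,

$$\frac12\sum_\pm\mathbb E\,(f-g)^2(x+\rho z_{\pm s})\le\Lambda\max\Big\{1,\frac{\rho^2s^2}\tau,\frac{\rho^2}{\tau T}\Big\}. \tag{3}$$

If $f$ is continuous and homogeneous, then also

$$\frac12\sum_\pm\mathbb E\,[f(z_{\pm s})-\psi_\infty(\pm s)]^2\le\frac\Lambda\tau\max\{s^2,1/T\}. \tag{4}$$

The second turns dimension into bandwidth. It places no restriction on the output weights.

**Lemma 2.** Let $\beta$ be uniform on a set $B\subset S$ with $\nu(B)$ bounded away from zero. Let $\beta\mapsto v_\beta$ be a Borel map into a subspace of $L^2(\nu)$ of dimension at most $m$. Let $R\to\infty$ satisfy $R=o(p)$ and $\limsup(\log m)/R\le\kappa<\infty$. Suppose that, for a constant $C_0>0$,

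$$\mathbb E\,v_\beta(z_s)^2\le C_0^2(1+R|s|)^2\qquad(|s|<1).$$

Define the *profile* $F_p(t)=\mathbb E\,v_\beta(z_{t/R})$ for $|t|<R$. Along a subsequence, there are functions $\Phi_p$, holomorphic on $|\zeta|<R/2$ and real on the real axis, such that:

- $|F_p-\Phi_p|\le e^{-c_1p}$ on $(-R/2,R/2)$, for an absolute constant $c_1>0$;
- $\Phi_p$ converges locally uniformly on $\mathbb C$ to an entire function $H$ with $|H(\zeta)|\le2C_0(1+|\zeta|)e^{(2\kappa/\pi)|\operatorname{Im}\zeta|}$.

The third is a converse for random features. For a real power series $F(s)=\sum_kb_ks^k$, put

$$N(F)^2=\sum_k(1+k)^4b_k^2,\qquad f_F(z)=\|z\|\,F(\beta^\top z/\|z\|).$$

**Lemma 3.** (a) If $F$ has linear odd part and $N(F)<\infty$, there is $f\in V_W$ with

$$\mathbb E_W\sup_S|f-f_F|\le CN(F)\sqrt{p/m},\qquad \mathbb E_W\mathbb E_x(f-f_F)^2\le CN(F)^2\,T/m .$$

(b) Let $H\in\mathcal E_a$ have linear odd part, let $\alpha\in(1/2,1)$ and $R\ge1$, and set

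$$q(s)=\frac s{\alpha\operatorname{artanh}(\alpha s)},\qquad F(s)=\frac{q(s)}R\,H\Big(\frac{Rs}{q(s)}\Big).$$

Then $F$ has linear odd part and $N(F)\le C(H,\alpha)e^{\alpha a\pi R/4}$. On $[-1,1]$ we have $0<q\le q(0)=\alpha^{-2}$, and

$$f_F(z)=\tilde r\,H(\beta^\top z/\tilde r),\qquad \tilde r=q(\beta^\top z/\|z\|)\,\|z\|/R. \tag{5}$$

### 5.2 Proof Sketch for Theorem 1

**Step 1: lower bound.** Lemmas 1 and 2, at scale $R=\sqrt T$, give a limiting profile $H\in\mathcal E_{2\kappa/\pi}$. By Jensen's inequality, its risks are no larger than those of the original predictors.

**Step 2: upper bound.** For $a=2\kappa/\pi$ and $R=\sqrt T$, the norm in Lemma 3(b) is about $m^{\alpha/2}$. This is just small enough for Lemma 3(a). A duality argument then controls all admissible shifts at once.

### 5.3 Proof Sketch for Theorems 2, 4 and 5

Theorems 2 and 4 use Lemma 2 at scale $R=\log m$. For Theorem 2, Cauchy's estimates bound the part of the profile above degree $k$. For Theorem 4, the limiting profile approximates the ReLU uniformly, which brings in $b_*$. For Theorem 5, averaging over $x$ takes the place of homogeneity.

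## 6 Conclusion

Under the shifts of Hao et al., total width $m$ provides bandwidth $2\log m/(\pi\sqrt T)$. Polynomial increases in width or ensemble size can reduce the variance of an estimator. They cannot lower the limiting approximation error under shift, and using them to fit nonlinear structure in distribution increases the OOD risk.

Our upper bounds concern the best output weights and do not provide a learning algorithm. Our lower bounds use rare large shifts, which a covariance constraint permits. If only Gaussian shifts are allowed, polynomial features of fixed degree reach any fixed accuracy. A theory of OOD consistency at polynomial width for these targets must therefore restrict the shift beyond its covariance, or let the features be learned.

## References

- K. Atkinson and W. Han (2012). *Spherical Harmonics and Approximations on the Unit Sphere.* Springer.
- D. Barzilai (2026). A distribution-free separation between learned and fixed features. arXiv:2610.25335.
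- S. N. Bernstein (1938). Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.* 2.
- M. Bun and T. Steinke (2015). Weighted polynomial approximations: limits for learning and pseudorandomness. *RANDOM.*
- A. Daniely, N. Linial and S. Shalev-Shwartz (2014). The complexity of learning halfspaces using generalized linear methods. *COLT.* arXiv:1211.0616.
- N. Dern, J. P. Cunningham and G. Pleiss (2024). Theoretical limitations of ensembles in the age of overparameterization. arXiv:2410.16201.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2020). When do neural networks outperform kernel methods? arXiv:2006.13409.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- S. Goel, V. Kanade, A. Klivans and J. Thaler (2017). Reliably learning the ReLU in polynomial time. *COLT.*
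- Y. Hao, Y. Lin, D. Zou and T. Zhang (2024). On the benefits of over-parameterization for out-of-distribution generalization. arXiv:2403.17592.
- A. Klivans and A. Sherstov (2010). Lower bounds for agnostic learning via approximate rank. *Comput. Complexity* 19.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces.* Springer.
- N. Mallinar, A. Zane, S. Frei and B. Yu (2024). Minimum-norm interpolation under covariate shift. arXiv:2404.00522.
- A. Rahimi and B. Recht (2008). Uniform approximation of functions with random bases. *Allerton.*
- B. Ruben, W. Tong, H. Chaudhry and C. Pehlevan (2024). No free lunch from random feature ensembles. arXiv:2412.05418.
- A. Sanyal, Y. Hu, Y. Yu, Y. Ma, Y. Wang and B. Schölkopf (2024). Accuracy on the wrong line: on the pitfalls of noisy data for out-of-distribution generalisation. Preprint.
- F. Stenger (1993). *Numerical Methods Based on Sinc and Analytic Functions.* Springer.
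- S. Tang, J. Wu, J. Fan and C. Jin (2024). Benign overfitting in out-of-distribution generalization of linear models. arXiv:2412.14474.
- N. Tripuraneni, B. Adlam and J. Pennington (2021). Covariate shift in high-dimensional random feature regression. arXiv:2111.08234.
- R. S. Varga and A. J. Carpenter (1985). On the Bernstein conjecture in approximation theory. *Constr. Approx.* 1.
- L. Wu and J. Long (2022). A spectral-based analysis of the separation between two-layer neural networks and linear methods. *JMLR* 23.
- G. Yehudai and O. Shamir (2019). On the power and limitations of random features for understanding neural networks. arXiv:1904.00687.

## Appendix A. Proof for Theorem 1

All lower bounds are proved by contradiction, with the following common setup. Along a subsequence, the set $B$ of directions for which some $f\in V$ meets the forbidden risk bounds has measure bounded away from zero.

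Both risks are lower semicontinuous in $(f,\beta)$. To see this, write $x=\Sigma^{1/2}\xi$ and $\delta=\Sigma^{1/2}\delta'$ and apply Fatou's lemma. The offending pairs $(f,\beta)$ therefore form a closed set, and we may choose an offending $f_\beta$ as a Borel function of $\beta\in B$. We draw $\beta$ uniformly from $B$, include it in all expectations, and pass to subsequences freely.

### A.1 Lower bound

Suppose $\mathcal L_{\rm ood}(f_\beta)+\mu\mathcal L_{\rm id}(f_\beta)\le\Lambda$ for a constant $\Lambda<\mathcal R(\kappa,\mu)$. By (4), Lemma 2 applies to $v_\beta=\sqrt T f_\beta|_S$ with $R=\sqrt T$. So $F_p\to H\in\mathcal E_{2\kappa/\pi}$ locally uniformly on $\mathbb R$.

Let $(t,r)$ satisfy (2). The shift $\delta=t\beta+\sqrt{T(r^2-1)}\,\omega$ is admissible. Put $z=x+\delta$, $u=\beta^\top z=G+t$ and $r_p=\|z\|/\sqrt T$. The pair $(u,r_p)$ is independent of $\beta$. Given $(\beta,u,r_p)$, the direction of $z_\perp$ is uniform. By homogeneity,

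$$\mathbb E[f_\beta(z)\mid u,r_p]=r_pF_p(u/r_p). \tag{6}$$

Given $(t,r)$, the variable $\|z_\perp\|^2$ has mean $Tr^2$ and variance at most $4Tr^2$. Hence $r_p\to r$ in probability. Jensen's inequality and Fatou's lemma give

$$\liminf\mathbb E[f_\beta(z)-\psi(u)]^2\ge\mathbb E\,\ell_H(t,r).$$

Add $\mu$ times the same inequality for $(t,r)=(0,1)$, and take the supremum over (2). This yields $\mathcal O(H)+\mu\mathcal I(H)\le\Lambda$, a contradiction.

### A.2 Upper bound

Fix $H\in\mathcal E_{2\kappa/\pi}$. Replacing its odd part by that of $\psi$ replaces the error $rH(u/r)-\psi(u)$ by its even part in $u$. By convexity and the symmetry $t\mapsto-t$, this increases neither $\mathcal O$ nor $\mathcal I$. So assume that $H$ has linear odd part.

**Step 1: sampling.** Take $F$ from Lemma 3(b) with $R=\sqrt T$, and take $f$ from Lemma 3(a). Then

$$\sqrt T\ \mathbb E_W\sup_S|f-f_F|\le C\sqrt{pT/m}\ e^{\alpha\kappa\sqrt T/2}\to0 .$$

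The limit follows from Assumption 2 if $\kappa>0$, and from $m\ge p^3$ if $\kappa=0$. Since $\mathbb E\|x+\delta\|^2\le(1+\tau)(T+1)$, either risk $\mathcal L$ satisfies

$$\sqrt{\mathcal L(f)}\le\sqrt{\mathcal L(f_F)}+\sqrt{(1+\tau)(T+1)}\ \sup_S|f-f_F|. \tag{7}$$

It therefore suffices to bound the risks of $f_F$.

**Step 2: duality.** Define

$$J(a_0,a_1,a_2)=\sup\{\mathbb E\ell_H(t,r):\ r\ge1,\ \mathbb Et=a_0,\ \mathbb Et^2\le a_1,\ \mathbb Er^2\le1+a_2\}.$$

This function is concave, and it is nondecreasing in $a_1$ and $a_2$. It is finite on $\{a_1\ge a_0^2,\ a_2\ge0\}$ because $0\le\ell_H\le C(t^2+r^2)$. At the interior point $(0,\tau,\tau)$ it has a supergradient $(d_0,d_1,d_2)$ with $d_1,d_2\ge0$. Testing point masses gives

$$\ell_H(t,r)\le D(t,r):=\mathcal O(H)+d_0t+d_1(t^2-\tau)+d_2(r^2-1-\tau). \tag{8}$$

Set $t=vr$, divide by $r^2$, and let $r\to\infty$. We obtain

$$[H(v)-\psi_\infty(v)]^2\le d_1v^2+d_2\qquad(v\in\mathbb R). \tag{9}$$

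**Step 3: a bound for each value of the shift.** For a fixed vector $\delta$, put $t=\beta^\top\delta$ and $r=(1+\|\delta_\perp\|^2/T)^{1/2}$. Let $\varepsilon>0$. We claim that, for $\alpha$ close to one and then $p$ large, every $\delta$ satisfies

$$\mathbb E_x(f_F-g)^2(x+\delta)\le D(t,r)+\varepsilon(t^2+r^2). \tag{10}$$

Write $z=x+\delta$ and $u=G+t$, and let $\tilde r$ be as in (5). We split according to a large constant $A$.

Suppose first that $|t|>Ar$. By (9),

$$|f_F(z)-\psi(u)|\le\sqrt{d_1}\,|u|+\sqrt{d_2}\,\tilde r+|\psi(u)-\psi_\infty(u)|.$$

Here $\mathbb E\tilde r^2\le16\,(r^2+(1+t^2)/T)$, and $|\psi(u)-\psi_\infty(u)|=o(|u|)$ as $|u|\to\infty$. For $A$ and $T$ large, independently of $\alpha$, the left side of (10) is thus at most $(d_1+\varepsilon/2)t^2$. Also $D(t,r)\ge(d_1-\varepsilon/2)t^2$ for $A$ large. This proves (10) in the first case. Fix such an $A$.

Suppose next that $|t|\le Ar$. Uniformly over these $\delta$, the variance bound in A.1 shows that $\|z\|/(r\sqrt T)\to1$ and $u/\|z\|\to0$ in probability. Hence $\tilde r/r\to\alpha^{-2}$. The variables $u/r$ and $\tilde r/r$ have uniformly bounded fourth moments. The function $(u,r)\mapsto rH(u/r)$ is homogeneous, continuous for $r>0$, and bounded by $C(|u|+r)$. Therefore

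$$\lim_{\alpha\uparrow1}\ \limsup_{p\to\infty}\ \sup_{|t|\le Ar}\ r^{-2}\,\mathbb E_x[\tilde rH(u/\tilde r)-rH(u/r)]^2=0 .$$

Since $\ell_H(t,r)\le C_Ar^2$, the left side of (10) is eventually at most $\ell_H(t,r)+\varepsilon r^2$. By (8), this proves the claim.

Taking $\delta=0$ in the last bound gives $\mathcal L_{\rm id}(f_F)\le\mathcal I(H)+\varepsilon$. For every admissible shift, $(t,r)$ satisfies (2). Averaging (10) then gives $\mathcal L_{\rm ood}(f_F)\le\mathcal O(H)+\varepsilon(1+2\tau)$. As $H$ and $\varepsilon$ were arbitrary, the theorem follows. ∎

### A.3 The plateau for the ReLU link

For $H(t)=a+(b+\frac12)t$, the error is $ar+bu-|u|/2$, where $u=G+t$. Take $t$ symmetric, and spend the variance budgets of $t$ and $r$ on disjoint events of vanishing probability. The loss tends to

$$(1+\tau)(a^2+b^2+\tfrac14)-a\sqrt{2/\pi}.$$

For $b=0$ and $a\ge0$, this is also an upper bound under (2), because $\mathbb E[r|u|]\ge\sqrt{2/\pi}$. Minimizing gives the value in Remark 1. The same calculation with $r\equiv1$ gives $\mathcal A=\frac{1+\tau}4-\frac1{2\pi}$.

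## Appendix B. Proof for Theorem 2 and Corollary 3

### B.1 Theorem 2

Put $L=\log m$ and $Y=\sqrt T/L$, so that $Y\to\infty$. Suppose that

$$\mathcal L_{\rm id}(f_\beta)\le e_k-\varepsilon,\qquad \mathcal L_{\rm ood}(f_\beta)\le\Lambda:=cY^{2k}.$$

Eventually $\Lambda\ge1$. By (4), Lemma 2 applies to $v_\beta=L\Lambda^{-1/2}f_\beta|_S$ with $R=L$, $\kappa=1$ and $C_0=C_0(\psi,\tau)$. For large $p$, the functions $\Phi_p$ are thus bounded on the closed unit disc by some $C_1=C_1(\psi,\tau)$.

Let $\tilde F_p(v)=\sqrt\Lambda\,Y\,F_p(v/Y)$. Expand $\Phi_p$ to order $k$ and use Cauchy's estimates. This gives a real polynomial $Q_p$ of degree at most $k$ with

$$|\tilde F_p(v)-Q_p(v)|\le2C_1\sqrt c\,|v|^{k+1}+\sqrt\Lambda\,Ye^{-c_1p}\qquad(|v|\le Y/2). \tag{11}$$

The last term tends to zero.

Let $G=\beta^\top x$ and $r_p=\|x\|/\sqrt T$, so $r_p\to1$ in probability. Conditioning as in (6) gives

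$$\mathbb E[r_p\tilde F_p(G/r_p)-\psi(G)]^2\le e_k-\varepsilon. \tag{12}$$

By (11) and (12), the variables $Q_p(G/r_p)$ are tight. It follows that the coefficients of $Q_p$ are bounded. Otherwise, normalizing them and taking a limit would give a nonzero polynomial that vanishes at $G$ almost surely.

So $Q_p\to Q$ along a subsequence, with $\deg Q\le k$. Fatou's lemma, (11) and (12) imply

$$\mathbb E\big(|Q(G)-\psi(G)|-2C_1\sqrt c\,|G|^{k+1}\big)_+^2\le e_k-\varepsilon .$$

Hence $\sqrt{e_k}\le\sqrt{e_k-\varepsilon}+2C_1\sqrt c\,\|G^{k+1}\|_2$. This is false for small $c$. ∎

### B.2 Corollary 3

Let $Q$ be the Hermite expansion of $\phi$ up to degree $k+1$. By Fact 2 in Appendix F, its odd part is linear and $e_{k+1}<e_k$. The polynomial $F(s)=Q(\sqrt Ts)/\sqrt T$ has $N(F)^2\le CT^k$.

We have $f_F(x)=r_pQ(G/r_p)$. Since $r_p^2=G^2/T+\chi^2_{p-1}/(p-1)$, each fixed positive or negative moment of $r_p$ is eventually bounded. Thus $\mathcal L_{\rm id}(f_F)\to e_{k+1}$.

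Whenever $m\gg T^{k+1}$, Lemma 3(a) now gives $f\in V_W$ with $\mathcal L_{\rm id}(f)\le e_{k+1}+o_P(1)$. The same bound holds for $f^*$. Theorem 2 with $\varepsilon=(e_k-e_{k+1})/2$ gives the claimed OOD risk.

Finally, $|f_F(z)|\le C(\|z\|/\sqrt T+T^{k/2}|\beta^\top z|)$, so $\mathcal L_{\rm ood}(f_F)\le CT^k$. For $m=p^{k+2}$, Lemma 3(a) and (7) transfer this bound to $f$. ∎

## Appendix C. Proof for Theorem 4

Put $L=\log m$.

### C.1 Lower bound

Suppose $\mathcal L_{\rm ood}(f_\beta)\le\gamma^2\tau T/L^2$ for a constant $0<\gamma<\pi b_*/4$. For $v_\beta=Lf_\beta|_S$, inequality (4) gives

$$\Big(\frac12\sum_\pm\mathbb E[v_\beta(z_{\pm t/L})-\phi(\pm t)]^2\Big)^{1/2}\le\gamma\max\{1,|t|\sqrt T/L\}. \tag{13}$$

Lemma 2 therefore applies with $R=L$ and $\kappa=1$, and produces $H\in\mathcal E_{2/\pi}$. Since $\sqrt T/L\to0$, the even part $H_e$ of $H$ satisfies $\big|H_e(t)-|t|/2\big|\le\gamma$ for every $t$. The function $\frac4\pi H_e(\pi t/2)$ lies in $\mathcal E_1$ and approximates $|t|$ within $4\gamma/\pi<b_*$. This contradicts the definition of $b_*$.

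### C.2 Upper bound

**Step 1: an approximation whose error decays.** Fix $\eta>0$. We construct an even $H\in\mathcal E_1$ such that

$$\bar e(v):=\sup_{|t|\ge v}\big|H(t)-|t|\big|$$

satisfies $\bar e(0)\le b_*+\eta$ and $\bar e(v)\to0$ as $v\to\infty$.

Let $H_1\in\mathcal E_1$ be even with error at most $b_*+\eta/2$. Let $H_0$ be the convolution of $|t|$ with the probability density $k_0(t)\propto(\sin(t/4)/t)^4$. Since $H_0''=2k_0$ and $H_0'$ is bounded on $\mathbb R$, we have $H_0\in\mathcal E_1$. Also $H_0(t)-|t|\to0$ as $|t|\to\infty$.

With $\chi(t)=(\sin(bt)/bt)^2$, the function $H_2=\chi H_1+(1-\chi)H_0$ lies in $\mathcal E_{1+2b}$. Its error vanishes at infinity and is at most $b_*+\eta/2+o(1)$ as $b\downarrow0$. Take $H(t)=(1+2b)H_2(t/(1+2b))$ with $b$ small.

**Step 2: realization.** Apply Lemma 3 to $(t+H(t))/2$, with $a=1$ and $R=2L/\pi$. Then $N(F)\le Cm^{\alpha/2}$, so

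$$\sup_S|f-f_F|=O_P\big(\sqrt p\,m^{-(1-\alpha)/2}\big)=o_P(1/L).$$

By (7), it remains to bound the risk of $f_F$. For $z=x+\delta$, formula (5) gives

$$|f_F(z)-g(z)|\le\frac{\|z\|}{2\alpha^2R}\,\bar e(Z),\qquad Z=\frac{\alpha^2R\,|\beta^\top z|}{\|z\|}.$$

The density of $\beta^\top z$ is at most one, $\mathbb E\|z\|^2=O(T)$, and $R/\sqrt T\to\infty$. So $Z\to\infty$ in probability, uniformly over $\Xi$. By Cauchy–Schwarz, $\mathbb E[\|x\|^2\bar e(Z)^2]=o(T)$ uniformly.

Using $\|z\|^2\le(1+\eta)\|\delta\|^2+(1+1/\eta)\|x\|^2$, we conclude that

$$\mathcal L_{\rm ood}(f_F)\le\frac{\pi^2}{16\alpha^4L^2}\Big[(1+\eta)(b_*+\eta)^2\tau T+o(T)\Big].$$

Let $\eta\downarrow0$ and $\alpha\uparrow1$. ∎

## Appendix D. Proof for Theorem 5

Now the law of $x$ does not depend on $\beta$. For a radius $\rho$, consider the subspace of those $f\in V$ for which $\mathbb Ef(x+\rho z)^2<\infty$ when $z\sim\nu$. By (3), it contains every $f_\beta$. On this subspace, $f\mapsto\mathbb E_xf(x+\rho\,\cdot)$ is a linear map into $L^2(\nu)$. Its image has dimension at most $m$, as Lemma 2 requires.

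**Part 1.** Suppose $\mathcal L_{\rm ood}(f_\beta)\le\Lambda<\mathcal A$. Take $R=\sqrt{\tau T}$ and $v_\beta(z)=\mathbb E_xf_\beta(x+Rz)$. By (3),

$$\mathbb Ef_\beta(x+Rz_s)^2\le C(1+R|s|)^2. \tag{14}$$

Lemma 2 with $\kappa=0$ shows that $F_p$ converges to an affine function $H$.

Define $h_p(u)=\mathbb Ef_\beta(u\beta+x_\perp+R\omega)$. For any centered $t$ with $\mathbb Et^2\le\tau$, the shift $t\beta+R\omega$ is admissible. Jensen's inequality gives

$$\mathbb E[h_p(G+t)-\psi(G+t)]^2\le\Lambda. \tag{15}$$

Taking $t=0$ shows that $h_p$ is bounded in Gaussian $L^2$. Let $h$ be a weak subsequential limit. For each real $t$, testing against $e^{tG-t^2/2}$ gives $\mathbb Eh_p(G+t)\to\mathbb Eh(G+t)$.

Given $(\beta,\omega)$, the quantities $\mathbb Eh_p(G+t)$ and $F_p(t)$ integrate $f_\beta$ against two Gaussians with identity covariance. Their means are at distance $d=R-\sqrt{R^2-t^2}\to0$, so their $\chi^2$-divergence is $e^{d^2}-1$. By Cauchy–Schwarz and (14),

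$$|\mathbb Eh_p(G+t)-F_p(t)|\le C(1+|t|)\sqrt{e^{d^2}-1}\to0 .$$

Thus $\mathbb Eh(G+t)=H(t)$ for all $t$. The left side equals $\sum_k\hat h_kt^k/\sqrt{k!}$, where $\hat h_k$ are the Hermite coefficients of $h$. Hence $h=H$ almost everywhere.

Apply weak lower semicontinuity on bounded intervals, and then monotone convergence. This passes (15) to $H$ for every admissible $t$. So $\mathcal A\le\Lambda$, a contradiction.

**Part 2.** Repeat Appendix C.1 with $v_\beta(z)=Lp^{-2}\,\mathbb E_xf_\beta(x+p^2z)$. We have

$$Lp^{-2}\,\mathbb E\phi(G+p^2t/L)=\phi(t)+O(L/p^2).$$

So (3) with $\rho=p^2$ gives (13) up to an additive $o(1)$, uniformly in $t$. The rest of the argument is unchanged. ∎

## Appendix E. Auxiliary Lemmas

### E.1 Proof of Lemma 1

Let $\theta$ be the reciprocal of the maximum in (3). Let $\delta$ equal $\rho z_s$ or $\rho z_{-s}$ with probability $\theta/2$ each, and zero otherwise. It is centered, and its covariance is

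$$\theta\rho^2\Big[s^2\beta\beta^\top+\frac{1-s^2}{p-1}(I-\beta\beta^\top)\Big]\preceq\tau\Sigma .$$

Dropping the loss on $\{\delta=0\}$ gives (3). For (4), divide by $\rho^2$, let $\rho\to\infty$, and apply Fatou's lemma. ∎

### E.2 Proof of Lemma 2

By scaling, assume $C_0=1$. Then $|F_p(t)|\le1+|t|$. Averaging the hypothesis over $s$ gives $\mathbb E\|v_\beta\|_{L^2(\nu)}^2\le(1+R)^2$.

**Step 1: summable Legendre coefficients.** Let $(u_i)$ be an orthonormal basis of the subspace, and put $a_i(\beta)=\langle v_\beta,u_i\rangle\mathbf 1_B(\beta)/\nu(B)$. Let $\Pi_k$ be the projection onto spherical harmonics of degree $k$. By Fact 1,

$$F_p(Rs)=\sum_i\langle a_i,A_su_i\rangle=\sum_kc_kP_k(s),\qquad c_k=\sum_i\langle\Pi_ka_i,\Pi_ku_i\rangle .$$

Two applications of Cauchy–Schwarz give

$$\sum_k|c_k|\le\sum_i\|a_i\|_2\le(1+R)\sqrt{m/\nu(B)}=:M .$$

Note that $\limsup(\log M)/R\le\kappa/2$. In particular $\log M=o(p)$.

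**Step 2: analytic continuation.** Fix $\alpha\in[1/2,1)$ and put $\eta=(1-\alpha)/2$. Truncate Laplace's integral in Fact 1:

$$\tilde P_k(s)=\mathbb E\big[(s+iU\sqrt{1-s^2})^k\,\mathbf 1\{|U|\le\eta\}\big].$$

Odd powers of $U$ cancel, so $\tilde P_k$ is a real polynomial. For complex $s$ in a neighborhood of $\{|s|\le\alpha\}$, we have $|\tilde P_k(s)|\le(|s|+\sqrt2\,\eta)^k\le1$. For real $s\in[-1,1]$, the untruncated integrand has modulus at most one, so

$$|P_k(s)-\tilde P_k(s)|\le2e^{-(p-1)\eta^2/2}.$$

Hence $\Phi_p(\zeta)=\sum_kc_k\tilde P_k(\zeta/R)$ is holomorphic and bounded by $M$ on $|\zeta|\le\alpha R$. On the real diameter it differs from $F_p$ by at most $e^{-p\eta^2/4}$ for large $p$. In particular $|\Phi_p(t)|\le2|t+i|$ there.

**Step 3: the maximum principle.** On the upper half-disc of radius $\alpha R$, the function

$$\Omega(\zeta)=\frac4\pi\operatorname{Im}\operatorname{artanh}\frac\zeta{\alpha R}$$

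is harmonic, equals zero on the diameter, and equals one on the arc. The subharmonic function $\log|\Phi_p(\zeta)/(\zeta+i)|-\Omega(\zeta)\log M$ is bounded above. It is at most $\log2$ on the boundary, apart from the two corners. The extended maximum principle gives

$$|\Phi_p(\zeta)|\le2|\zeta+i|\,M^{\Omega(\zeta)} .$$

Reflection gives the corresponding bound in the lower half-disc. On bounded sets, $R\,\Omega(\zeta)\to4\operatorname{Im}\zeta/(\pi\alpha)$ uniformly. By Montel's theorem, a subsequence of $\Phi_p$ converges to an entire function $H$ with

$$|H(\zeta)|\le2(1+|\zeta|)\exp\Big(\frac{2\kappa}{\pi\alpha}|\operatorname{Im}\zeta|\Big).$$

Choose the subsequence and the functions $\Phi_p$ with $\alpha=1/2$. Along it, $F_p\to H$ on $\mathbb R$. Repeating the argument along this subsequence with any other $\alpha$ must therefore produce the same $H$. Let $\alpha\uparrow1$. ∎

### E.3 Proof of Lemma 3

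(a) In the notation of Fact 2, put $h=\sum_{k:\,b_k\ne0}b_k\hat\phi_k^{-1}\mathrm{he}_k$. Then

$$\mathbb E_w[h(\beta^\top w)\phi(w^\top z)]=f_F(z).$$

The Hermite recurrence and the size of $\hat\phi_k$ give $\mathbb E[(1+G^2)h(G)^2]\le CN(F)^2$. Take

$$f=\frac1m\sum_jh(\beta^\top w_j)\,\phi(w_j^\top\cdot).$$

By Fact 3,

$$\mathbb E_W\sup_S|f-f_F|\le4m^{-1/2}\big(\mathbb E[h(G)^2(G^2+p-1)]\big)^{1/2}.$$

By independence of the summands,

$$\mathbb E_W\mathbb E_x(f-f_F)^2\le m^{-1}\,\mathbb E[h(\beta^\top w)^2\,w^\top\Sigma w]=m^{-1}\,\mathbb E[h(G)^2(G^2+T)].$$

Both claims follow.

(b) The function $\operatorname{artanh}$ maps the unit disc conformally onto the strip $|\operatorname{Im}\zeta|<\pi/4$. So $q$ is even, holomorphic and zero-free on $|s|<1/\alpha$, and there $|\operatorname{Im}(Rs/q(s))|\le\alpha\pi R/4$. Consequently $|F|\le C(H,\alpha)e^{\alpha a\pi R/4}$ on $|s|\le\alpha^{-1/2}$.

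Cauchy's estimates give $|b_k|\le C(H,\alpha)\,\alpha^{k/2}e^{\alpha a\pi R/4}$, which bounds $N(F)$. If the odd part of $H$ is $bt$, then that of $F$ is $bs$. The bound on $q$ follows from $\operatorname{artanh}v\ge v$ on $[0,1)$, and (5) follows by substitution. ∎

## Appendix F. Technical Lemmas from Prior Works

**Fact 1** (Funk–Hecke and Laplace formulas; Atkinson and Han, 2012, Chapter 2). Let $p\ge3$. The operator $A_su(\beta)=\mathbb E_\omega u(z_s)$ is a contraction on $L^2(\nu)$. It acts on harmonics of degree $k$ as multiplication by

$$P_k(s)=\mathbb E\big(s+iU\sqrt{1-s^2}\big)^k,$$

where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The standard spherical cap bound gives $\mathbb P(|U|>\eta)\le2e^{-(p-1)\eta^2/2}$.

**Fact 2** (Hermite expansions). The orthonormal Hermite polynomials satisfy $u\,\mathrm{he}_k=\sqrt{k+1}\,\mathrm{he}_{k+1}+\sqrt k\,\mathrm{he}_{k-1}$. For $\beta,z\in S$ and $w\sim\mathcal N(0,I)$,

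$$\mathbb E[\mathrm{he}_k(\beta^\top w)\phi(w^\top z)]=\hat\phi_k\,(\beta^\top z)^k.$$

Here $\hat\phi_0=(2\pi)^{-1/2}$, $\hat\phi_1=1/2$, and $\hat\phi_k=0$ for odd $k\ge3$. For even $k\ge2$, we have $|\hat\phi_k|=(k-3)!!/\sqrt{2\pi\,k!}\asymp k^{-5/4}$.

**Fact 3** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For i.i.d. pairs $(a_j,w_j)\in\mathbb R\times\mathbb R^p$,

$$\mathbb E\sup_{z\in S}\Big|\frac1m\sum_ja_j\phi(w_j^\top z)-\mathbb E\,a_1\phi(w_1^\top z)\Big|\le\frac4{\sqrt m}\big(\mathbb E\,a_1^2\|w_1\|^2\big)^{1/2}.$$

**Fact 4** (Bernstein, 1938; Varga and Carpenter, 1985). The infimum defining $b_*$ equals

$$\lim_{k\to\infty}\ k\min_{\deg Q\le k}\ \max_{|s|\le1}\big||s|-Q(s)\big|=0.28016\ldots$$
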